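# A short proof of the bias and variance formulae for kernel estimation under a two-sample density ratio model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Chu (2004) gave the asymptotic bias and variance of a kernel density estimator that pools two samples under a density ratio model. We give a short, self-contained proof of their theorem. One concavity inequality shows that the estimator is within $O(n^{-1/2})$, in $L_2$, of its counterpart with known parameters. No expansion of the weights and no asymptotic theory for the maximum likelihood estimate are needed. We keep the original assumptions and state two that the original proof uses tacitly: the tilting function is continuous at the point of estimation, and the Fisher information is finite. Neither can be omitted. Separately, we show that the second is unnecessary for the variance, and also for the bias when the bandwidth $b$ satisfies $nb^4/\log n\to\infty$.

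*Keywords:* biased sampling; case–control data; concavity; density estimation; logistic regression

## 1. Introduction

When two densities are related, a sample from one of them carries information about the other. Let $X_1,\dots,X_{n_0}$ and $Z_1,\dots,Z_{n_1}$ be independent random samples from densities $g$ and $h$ on $\mathbb R$. The two-sample density ratio model states that

$$h(s)=g(s)w(s),\qquad w(s)=\exp\{\alpha+r(s)\beta\},\tag{1.1}$$

where $r$ is a known row vector of $d$ measurable functions and $(\alpha,\beta)$ is unknown. This is the form that logistic regression takes under case–control sampling (Prentice and Pyke 1979; Qin 1998).

If $w$ is known, (1.1) is a biased sampling model, and $g$ can be estimated by a weighted kernel sum over both samples (Jones 1991). Cheng and Chu (2004) estimated the weights by logistic regression. Their main result, Theorem 3.1, says that to first order the resulting estimator has the bias of the ordinary kernel estimator and a smaller variance.

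The difficulty is that the estimated weights depend on all the data. Cheng and Chu expand them to second order, split the estimator into four random sums, and estimate the moments of each. They then use, without proof, that the parameter estimates have bias $o(n^{-1/2})$ and variance $O(n^{-1})$. Such statements do not follow from asymptotic normality. Indeed, the estimates do not exist when the samples are separated (Albert and Anderson 1984), an event of positive probability when $r(s)=s$.

We replace these steps by a single bound on the fitted probabilities, which holds for every sample and does not require the estimates to exist. Section 2 gives the idea and the definitions. The theorem and its assumptions are stated in Section 3. Section 4 shows that the two assumptions made explicit here cannot be omitted, and Section 5 contains final remarks. Proofs are in the Appendix. The proof of Theorem 3.1 comes first and is independent of the others.

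Finally, we mention related work. Pooled kernel estimators of this kind were also studied by Fokianos (2004), Qin and Zhang (2005) and Voulgaraki *et al.* (2012), and by Chen (2026) for very unequal samples. The comparison with known weights is already present in Cheng and Chu's proof. Localizing an estimate by concavity is a standard device; see Hjort and Pollard (1993) and, for finite-sample logistic regression, Bach (2010) and Chardon *et al.* (2024). Our contribution is a second-moment form of this device that gives the theorem directly.

## 2. Motivation and formal definitions

Let $T_1,\dots,T_n$ be the pooled sample, with $n=n_0+n_1$. Put $Y_i=0$ if $T_i$ is one of the $X$s and $Y_i=1$ otherwise. Write $\sigma(z)=1/(1+e^{-z})$ and

$$x(s)=(1,r(s)),\qquad x_i=x(T_i),\qquad z_i=\log\{n_1w(T_i)/n_0\},\qquad \pi_i=\sigma(z_i).$$

If the parameter is moved from its true value by a column vector $v\in\mathbb R^{d+1}$, the logistic log-likelihood changes by

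$$\ell(v)=\sum_{i=1}^n\ell_i(v),\qquad \ell_i(v)=Y_ix_iv-\log(1+e^{z_i+x_iv})+\log(1+e^{z_i}).$$

The score equation of Cheng and Chu is

$$\nabla\ell(v)=\sum_{i=1}^n\{Y_i-\sigma(z_i+x_iv)\}x_i=0.\tag{2.1}$$

If $v$ is a root, the fitted probabilities are $\tilde\pi_i=\sigma(z_i+x_iv)$. They do not depend on the choice of root, because $\ell$ is a strictly concave function of $(x_1v,\dots,x_nv)$. If there is no root, the $\tilde\pi_i$ may be any statistics with values in $[0,1]$.

Fix $t\in\mathbb R$, let $K_b(\cdot)=b^{-1}K(\cdot/b)$, and put $K_i=K_b(t-T_i)$. Define

$$\hat g(t)=\frac1{n_0}\sum_{i=1}^n(1-Y_i)K_i,\qquad
\tilde g(t)=\frac1{n_0}\sum_{i=1}^n(1-\tilde\pi_i)K_i,\qquad
\bar g(t)=\frac1{n_0}\sum_{i=1}^n(1-\pi_i)K_i .$$

The first is the ordinary kernel estimator and the second is the estimator of Cheng and Chu. The third uses the true weights: $\bar g(t)=\sum_ip(T_i)K_i$, where $p=(n_0+n_1w)^{-1}$.

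Since $\bar g(t)$ is a sum of independent terms, its moments are elementary. To compare it with $\tilde g(t)$, we need to control only $\tilde\pi_i-\pi_i$, which is bounded however large the parameter error may be. We therefore maximize $\ell$ over the unit ball. That maximum always exists, and on the ball the curvature of $\ell$ is easy to bound from below.

## 3. Asymptotic bias and variance

The assumptions of Cheng and Chu are as follows.

(B1) $g>0$ on $\mathbb R$, and $g'$ and $g''$ exist and are Lipschitz.

(B2) $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$.

(B3) $\eta n^{-1+\eta}\le b\le\eta^{-1}n^{-\eta}$ for some $\eta>0$.

(B4) $n_0/n\to\zeta\in(0,1)$ and $nb^4\to\infty$.

This list says nothing about $r$. We make two conditions explicit.

(C1) $r$ is continuous at $t$.

(C2) $\int|r|^2\min(g,h)<\infty$.

Let $\kappa_2=\int u^2K(u)\,du$, $\kappa_S=\int K(u)^2\,du$ and $\|U\|_2=(\mathrm EU^2)^{1/2}$.

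**Theorem 3.1.** *Under model* (1.1), (B1)–(B4), (C1) *and* (C2), *as* $n\to\infty$,

$$\operatorname{bias}\{\tilde g(t)\}=\tfrac12b^2g''(t)\kappa_2+o(b^2),\tag{3.1}$$

$$\operatorname{bias}\{\hat g(t)\}=\tfrac12b^2g''(t)\kappa_2+o(b^2),\tag{3.2}$$

$$\operatorname{var}\{\tilde g(t)\}=\frac{g(t)\kappa_S}{nb\{\zeta+(1-\zeta)w(t)\}}+o\Big(\frac1{nb}\Big),\tag{3.3}$$

$$\operatorname{var}\{\hat g(t)\}=\frac{g(t)\kappa_S}{nb\zeta}+o\Big(\frac1{nb}\Big).\tag{3.4}$$

*Moreover,*

$$\|\tilde g(t)-\bar g(t)\|_2=O(n^{-1/2}).\tag{3.5}$$

**Remark 3.1.** Cheng and Chu's moment calculations (their (A.3)–(A.7)) use continuity of $r$. Condition (C2) says that the Fisher information of the logistic model is finite, as the root-$n$ theory that they invoke presupposes. It follows from finiteness of the matrix $A_2$ in their Section 4, which under (1.1) equals $\int r^{\mathrm T}r\,h$. We do not assume that the information is nonsingular.

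**Remark 3.2.** Since $\min(g,h)\le e^{-|\alpha+r\beta|}(g+h)$, condition (C2) is automatic when $g\neq h$ and either $d=1$ or the components of $r$ are polynomials.

## 4. The role of the conditions on $r$

Condition (C1) cannot be omitted. If $\beta\ne0$, changing $r$ at the single point $t$ can change the right-hand side of (3.3), while leaving the distribution of $\tilde g(t)$ unchanged.

Condition (C2) matters only for the bias, and only for bandwidths at the edge of the range allowed by (B4).

**Theorem 4.1.** *Under model* (1.1), (B1)–(B4) *and* (C1), *equations* (3.2)–(3.4) *hold. Equation* (3.1) *holds if, in addition,* $nb^4/\log n\to\infty$.

This covers every bandwidth $b\propto n^{-a}$ permitted by (B3) and (B4). In the remaining range, the statement with no condition on the tails of $r$ is false.

**Theorem 4.2.** *Let $K$ satisfy* (B2), *let $n_0=n_1$ and $b=n^{-1/4}(\log n)^{1/8}$, and set $\tilde g=\hat g$ when* (2.1) *has no root. There are a model* (1.1), *with $d=4$ and $g$ standard normal, and a point $t$ near which $r$ is constant, such that* (3.1) *fails.*

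## 5. Final remarks

The proof of Theorem 3.1 explains the condition $nb^4\to\infty$. Estimating the weights costs $O(n^{-1/2})$ in $L_2$, and the condition says precisely that this is $o(b^2)$. No cancellation in the bias of the parameter estimates is needed.

If $h$ also satisfies (B1), exchanging the samples gives the corresponding theorem for $h$. We have not treated the misspecified model or the goodness-of-fit test in Section 4 of Cheng and Chu (2004).

## Appendix

Throughout, $n$ is large, $C$ denotes constants not depending on $n$, and $|\cdot|$ is the Euclidean norm of a vector or matrix. We use repeatedly the identity

$$\mathrm E\sum_if(T_i)=\int f\,(n_0g+n_1h)=\int fg/p.\tag{A.1}$$

**Proof of Theorem 3.1.** We omit the argument $t$ from the three estimators.

*Step 1: known weights.* By (A.1),

$$\mathrm E\bar g=\int K_b(t-s)g(s)\,ds=\mathrm E\hat g,$$

and by Taylor's theorem and the symmetry of $K$ this equals $g(t)+\frac12b^2g''(t)\kappa_2+O(b^3)$. Each summand of $\bar g$ has mean $O(n^{-1})$, since $p\le1/n_0$ and $g,h$ are bounded near $t$. Hence, by (A.1) and (C1),

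$$\operatorname{var}\bar g=\int K_b(t-s)^2p(s)g(s)\,ds+O(n^{-1})=\frac{g(t)\kappa_S+o(1)}{nb\{\zeta+(1-\zeta)w(t)\}}.$$

The same calculation with the $X$s alone gives (3.4). Thus (3.2) and (3.4) hold, and so do (3.1) and (3.3) with $\bar g$ in place of $\tilde g$.

It now suffices to prove (3.5). Indeed, the means of $\tilde g$ and $\bar g$ differ by at most $\|\tilde g-\bar g\|_2$, as do their standard deviations, and $n^{-1/2}$ is both $o(b^2)$ and $o\{(nb)^{-1/2}\}$.

*Step 2: the fitted probabilities.* We construct a random variable $\delta\in[0,1]$ such that

$$|\tilde\pi_i-\pi_i|\le\delta|x_i|\quad\text{for all }i,\qquad \mathrm E\delta^2=O(n^{-1}).\tag{A.2}$$

We may assume that the components of $x$ are linearly independent modulo null sets. Deleting a redundant component of $r$ almost surely leaves the fit unchanged, and does not increase $|x_i|$. Since $g>0$, the matrix $\int_{|x|\le M}x^{\mathrm T}x\,g$ is then positive definite for some $M$: its null space decreases with $M$, and no nonzero vector lies in all these null spaces. Put

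$$S=\sum_i(Y_i-\pi_i)x_i,\qquad H=\sum_{|x_i|\le M}x_i^{\mathrm T}x_i,\qquad R=H-\mathrm EH .$$

By (A.1), the eigenvalues of $\mathrm EH$ are at least $\lambda n$ for some $\lambda>0$. By independence, $\mathrm E|R|^2\le nM^4$.

To bound $S$, let $\pi=n_1h/(n_0g+n_1h)$, so that $\pi_i=\pi(T_i)$. Then

$$n_1(1-\pi)h=n_0\pi g\le n\min(g,h).$$

The equality gives $\mathrm ES=0$. Independence and (C2) then give

$$\mathrm E|S|^2\le\int|x|^2\{n_1(1-\pi)^2h+n_0\pi^2g\}=\int|x|^2n_0\pi g=O(n).$$

Now let $v$ maximize $\ell$ over $\{|v|\le1\}$. We have $\sigma'>0$ everywhere, and $z_i$ and $x_iv$ are uniformly bounded when $|x_i|\le M$. So, for some constant $c>0$,

$$\ell_i(v)\le(Y_i-\pi_i)x_iv-c(x_iv)^2I(|x_i|\le M).\tag{A.3}$$

Summing over $i$ and using $|v|^2\le|v|$, we obtain

$$0=\ell(0)\le\ell(v)\le Sv-c\,v^{\mathrm T}Hv\le(|S|+c|R|)\,|v|-c\lambda n|v|^2 .$$

Therefore

$$|v|\le\delta:=\min\Big\{1,\ \frac{|S|+c|R|}{c\lambda n}\Big\},\qquad \mathrm E\delta^2=O(n^{-1}).$$

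If $\delta<1$, then $v$ is an interior maximum and so solves (2.1). Hence $|\tilde\pi_i-\pi_i|\le|x_iv|\le\delta|x_i|$. If $\delta=1$, the same bound is trivial, because $|x_i|\ge1$. This proves (A.2).

*Step 3: comparison.* By (C1), $|x|$ and $1/(n_0p)$ are bounded near $t$. Put $\xi=\bar g-\mathrm E\bar g$. Since $\delta|\xi|\le\delta+\xi^2$, (A.2) gives

$$|\tilde g-\bar g|\le\frac{\delta}{n_0}\sum_i|x_i|K_i\le C\delta\bar g\le C(\delta+\xi^2).$$

The variable $\xi$ is a sum of independent centred terms, each bounded by $C/(nb)$. Expanding the fourth power,

$$\mathrm E\xi^4\le3(\mathrm E\xi^2)^2+C(nb)^{-2}\mathrm E\xi^2=O\{(nb)^{-2}\}.$$

Consequently

$$\|\tilde g-\bar g\|_2\le C\{\|\delta\|_2+(nb)^{-1}\}.\tag{A.4}$$

The right-hand side is $O(n^{-1/2})$, because $nb^2\to\infty$. This is (3.5). □

The rest of the Appendix concerns Section 4 only. Put $\rho=(n^{-1}\log n)^{1/2}$.

**Proof of Theorem 4.1.** Condition (C2) was used above only to control $S$. Instead of $S$, consider

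$$S_M=\sum_{|x_i|\le M}(Y_i-\pi_i)x_i,\qquad \Lambda=\sup_{u\in\mathbb R^{d+1}}\sum_{|x_i|>M}\ell_i(u)\ge0 .$$

As before, $\mathrm E|S_M|^2=O(n)$. By (A.3), $c\lambda n|v|^2\le(|S_M|+c|R|)|v|+\Lambda$, so Step 2 applies with

$$\delta=\min\Big\{1,\ \frac{|S_M|+c|R|}{c\lambda n}+\Big(\frac{\Lambda}{c\lambda n}\Big)^{1/2}\Big\}.$$

We show that $\mathrm E\Lambda=O(\log n)$. Then (A.4) gives $\|\tilde g-\bar g\|_2=O(\rho)$. This proves the theorem, since $\rho=o\{(nb)^{-1/2}\}$ by (B3), and $\rho=o(b^2)$ when $nb^4/\log n\to\infty$.

Under an auxiliary law $Q$, let the pairs $(Y_i,T_i)$ be independent, with $Q(Y_i=1)=n_1/n$ and with $T_i$ drawn from $g$ or $h$ according as $Y_i=0$ or $1$. The actual law of $\Lambda$ is its $Q$-law given $\sum Y_i=n_1$. This event has probability at least $1/(n+1)$, as $n_1$ is the mode of the binomial distribution. Hence $\mathrm Ee^\Lambda\le(n+1)\mathrm E_Qe^\Lambda$.

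We next use the bound in Lemma 2.2 of Chardon *et al.* (2026), and include a proof. Under $Q$, given the $T_i$, the labels are independent Bernoulli$(\pi_i)$ variables. Therefore

$$\mathrm E_Q(e^\Lambda\mid T_1,\dots,T_n)=\sum_y\sup_uP_u(y),$$

where $y$ runs over the labellings of $\{i:|x_i|>M\}$, and $P_u(y)$ is the probability of $y$ when the log-odds are $z_i+x_iu$. Take independent standard logistic variables $U_i$. Then $P_u(y)$ is the probability that the signs of the $z_i+x_iu-U_i$ form the pattern $y$. The sum is thus at most the expected number of open cells into which the hyperplanes $\{u:z_i+x_iu=U_i\}$ divide $\mathbb R^{d+1}$. By Schläfli's bound, there are at most $\sum_{j\le d+1}\binom nj\le(n+1)^{d+1}$ cells. Jensen's inequality now gives $\mathrm E\Lambda\le(d+2)\log(n+1)$. □

**Proof of Theorem 4.2.** As in the lower bounds of Chardon *et al.* (2026), we use a rare label that can be separated from the others. Here we also force the fit to move in a preferred direction.

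Let $e_1,\dots,e_4$ be the coordinate vectors, take $\beta=e_4^{\mathrm T}$, and let $\alpha$ be the normalizing constant. On $(-\infty,0]$, let $r$ take each of the values $0,e_1,e_2,e_3,-e_4$ on an interval, with $r=0$ near a point $t_0<0$ and $r=e_1$ near a point $t_1<0$. Initially $r=0$ on $(0,\infty)$. We shall modify $r$ there, always keeping $r_4\le0$, so that $\alpha$ remains bounded. Put

$$\Delta_n=\sum_{k=0}^1|\mathrm E\tilde g(t_k)-\mathrm E\bar g(t_k)|.$$

*Claim.* Suppose the current $r$ is bounded and vanishes on a bounded interval $J\subset(0,\infty)$. There is $c'>0$ such that, for each large even $n$, we can redefine $r$ on $J$ as a step function for which $\Delta_n\ge c'\rho$.

Assume the claim. Since $\rho/b^2\to\infty$, we can arrange that $\Delta_n\ge2b^2$ for some $n$ as large as we wish. For this fixed $n$, any change to $r$ sufficiently far to the right alters $\Delta_n$ by at most $b^2$. This is because $h$ changes arbitrarily little in total variation, the sample rarely reaches the altered region, and the estimators are bounded. Repeating the construction on intervals ever further to the right, we obtain one function $r$ with $\Delta_n\ge b^2$ for infinitely many $n$. By Step 1 above, (3.1) then fails at $t_0$ or at $t_1$.

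*Construction for the claim.* Let $m=\lceil n^{1/4}\rceil$ and $a=(n\log n)^{1/2}$, so that $a\rho=\log n$. Let $u_1,\dots,u_m$ be the vertices of a regular polygon on the unit circle, and put $\nu_j=(-1,u_j)$. Divide $J$ into intervals $B_1,\dots,B_m$, each of $g$-probability $n^{-1/2}$, and intervals $A_1,\dots,A_m$ of equal $g$-probability. Set

$$r=(n^2\nu_j+(a,0,0),\ -\log n)\ \text{ on }A_j,\qquad r=(n^4\nu_j,\ -\log n)\ \text{ on }B_j .$$

On $J$ we have $z_i=\alpha-\log n$. The number of $Z$s in $J$ is therefore asymptotically Poisson with positive mean, and the expected number in $\bigcup B_j$ tends to zero. Let $F$ be the event that exactly one $Z$ lies in $J$ and that it lies in $\bigcup A_j$. Then $\liminf\Pr(F)>0$. The event $G$ that every $B_j$ contains an $X$ has probability tending to one.

Let $M$ bound $|x|$ outside $J$, so that $|x_i|>M$ exactly when $T_i\in J$. Let $v=(v_0,\gamma_1,\gamma_2,\gamma_3,v_4)^{\mathrm T}$ be the least-norm maximizer of $\ell$ on the unit ball, and write $\gamma=(\gamma_1,\gamma_2,\gamma_3)^{\mathrm T}$. The constants in the proof of Theorem 4.1 can be chosen independently of $n$, so $\mathrm E|v|^2=O(\rho^2)$.

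*The coordinate $\gamma_1$ is almost nonnegative on $G$.* Every $\ell_i$ is at most $C\log n$, and $\ell(v)\ge0$. Hence $\ell_i(v)\ge-Cn\log n$ for every $i$. For an $X$ in $B_j$ this gives $n^4\nu_j\gamma\le Cn\log n$. Thus, on $G$, $\nu_j\gamma\le n^{-2}$ for all $j$. Averaging over $j$ gives $\gamma_1\ge-n^{-2}$.

*The coordinate $\gamma_1$ is large on $F\cap G$.* Let $A_j$ contain the exceptional $Z$. In $\ell(v)$, the observations outside $J$ contribute at most $|S_M||v|=O_p\{(\log n)^{1/2}\}$. The $X$s in $J$ contribute at most $O(n^{-1})$ each. The exceptional $Z$ contributes at most $\max(x_iv,0)$, and $x_iv\le a\gamma_1+O_p(1)$ because $\nu_j\gamma\le n^{-2}$. Hence

$$\ell(v)\le a\max(\gamma_1,0)+o_p(\log n).$$

Fix $0<\varepsilon<\min(1/4,M^{-2})$ and put $v^*=\varepsilon\rho\,(0,1,u_j,0)^{\mathrm T}$. Since $u_ku_j^{\mathrm T}\le1-m^{-2}$ for $k\ne j$, we have $xv^*=\varepsilon\log n$ on $A_j$ and $xv^*\le0$ on the rest of $J$. The contributions to $\ell(v^*)$ are as follows.

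- The exceptional $Z$ contributes $\varepsilon\log n-o(1)$.
- Each of the $O_p(n/m)$ $X$s in $A_j$ contributes at least $-Cn^{\varepsilon-1}$, for a total of $-o_p(1)$.
- The other $X$s in $J$ contribute nonnegative terms.
- Since $\sigma'\le1/4$, the observations outside $J$ contribute at least $S_Mv^*-nM^2|v^*|^2/8\ge-\frac14\varepsilon\log n-o_p(\log n)$.

Thus $\ell(v)\ge\ell(v^*)\ge\frac34\varepsilon\log n-o_p(\log n)$. It follows that $\gamma_1\ge\varepsilon\rho/2$ on $F$, apart from an event of probability $o(1)$. Such events contribute $o(\rho)$ to $\mathrm E\gamma_1$, by the Cauchy–Schwarz inequality. Therefore $\liminf\mathrm E\gamma_1/\rho>0$.

*Conclusion.* Near $t_k$ we have $x_i=x(t_k)$ and $z_i=\alpha$. Hence

$$\tilde g(t_k)-\bar g(t_k)=\{-\sigma(\alpha)x(t_k)v+O(|v|^2)\}\,\bar g(t_k).$$

For $|v|<1$ this is Taylor's theorem, and for $|v|=1$ it follows from $0\le\tilde g(t_k)\le C\bar g(t_k)$. Since $|v|\le1$, $\mathrm E|v|^2=O(\rho^2)$ and $\|\bar g(t_k)-g(t_k)\|_2\to0$, we obtain

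$$\mathrm E\tilde g(t_k)-\mathrm E\bar g(t_k)=-\sigma(\alpha)g(t_k)\,\mathrm E\{x(t_k)v\}+o(\rho).$$

Finally, $x(t_1)v-x(t_0)v=\gamma_1$, and the claim follows. □
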